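# Decentralized Navigation of Acceleration-Limited Agents in Order-Optimal Time with Near-Contact Sensing in an Obstacle-Free Workspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast identical spherical agents with double-integrator dynamics, saturated inputs and bounded disturbances can reach assigned goals in an obstacle-free ball of $\mathbb R^3$. The agents share a clock, an inertial frame and a bound $D$ on all start-to-goal distances. Each knows only its own goal. Keeping the braking distance within the sensing range makes the travel time linear in $D$. We give a decentralized protocol, using no communication channel, that takes time $O(\sqrt D)$ for large $D$ and any number of agents. This is the order that a single agent needs. The sensing range, the spacing of the starts and of the goals, and their distance to the boundary need only exceed contact by a fixed margin. The input bound need only exceed the disturbance bound. For sufficiently spaced starts and goals and large $D$, the time is within any prescribed factor $1+\eta$ of the single-agent optimum for distance $D$. No deterministic protocol achieves $O(\sqrt D)$ without sensing, without knowing $D$, or with one unknown obstacle. Connectivity is maintained for separated groups that keep a fixed formation, but not for general link graphs. The constants are large, and the results are asymptotic.

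## 1. Introduction

A basic task for a multi-agent system is to bring every agent to its own goal, without collisions and from local information. Filotheou, Nikou and Dimarogonas [1] posed this task for second-order agents with saturated inputs and disturbances in a spherical workspace. Their sensing assumption is very weak: the range only has to exceed the distance at which two agents touch. Their predictive controller also treats obstacles and connectivity. Its guarantee is conditional on initial feasibility and includes no bound on the travel time. Here we ask how much time such short-sighted agents really need.

The usual route to safety ties speed to sensing. Braking-distance conditions underlie verified obstacle avoidance [2] and safety barrier certificates [3]. In [4], every planned trajectory stays in a ball whose size is set by the communication radius. In the contingency predictive controller of [5], the sensing range covers the stopping maneuvers of two agents. An agent with input bound $\bar u$ that can always stop within its range $d$ has speed at most $\sqrt{2\bar u d}$. It therefore needs time linear in the distance $D$, whereas an agent alone needs time of order $\sqrt D$.

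Another line of work bounds the travel time of centrally planned motions. For speed-limited robots, Demaine et al. [6] obtain time $O(D)$ on grids and for well-separated disks, and show that this fails for densely packed disks. Connected swarms are treated in [7]. Recent planners for double-integrator fleets include [8, 9]. The closest result that we know comes from atom arrays: Xu et al. [10] permute a row of length $D$ in time $O(\sqrt D)$ by parallel accelerated moves. Their plan is computed from the whole permutation and uses spare space next to a regular array.

This paper shows that a cooperating team is not bound by the braking-distance speed limit. We consider identical double integrators in an obstacle-free workspace, with a common clock and frame and a known, sufficiently large bound $D$. Let $\bar w<\bar u$ bound the disturbance, and put $T^\star=2\sqrt{D/(\bar u-\bar w)}$.

- For any fixed positive margin of sensing and clearance, a decentralized protocol arrives within a constant multiple of $T^\star$. The constant does not depend on the number of agents or the size of the workspace. Each agent uses only $O(\log^3D)$ readings of a one-bit proximity sensor (Theorem 1).
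- If the starts, and likewise the goals, are at least $C\eta^{-6}$ diameters apart, a decentralized protocol arrives by time $(1+\eta)T^\star$ (Theorem 2).
- Even a centralized controller needs time $(1-o(1))T^\star$, and at fixed spacing the worst-case factor stays above $1$. Deterministic protocols need time $\Omega(D^{3/4})$ without sensing. They need time $\Omega(D)$ if $D$ is unknown or one unknown obstacle may be present (Theorem 3).

Thus the sensing condition of [1] is exactly the threshold for order-optimal time in this model. We know of no earlier $o(D)$ guarantee for decentralized navigation of general tasks at a fixed sensing range. Two specifications of [1] are left out because they would make Theorem 1 false: unknown obstacles and arbitrary link graphs. Corollary 1 preserves the links inside groups that keep their formation.

Several ingredients are known. We use Batcher's sorting network [11], its layout on a mesh [12], and monotone routing after sorting [13]. The geometric summation of move times appears in [10], and the splitting of traffic between boxes into small batches appears in [6]. Signalling by motion is studied in [14], and the tracking law is a funnel controller [15]. The work here is to carry out such operations inside an arbitrary dense packing, by agents that know nothing of each other, and to let all long trips run at once at nearly full acceleration.

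Section 2 fixes notation and Section 3 states the problem. Section 4 gives the protocols, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(c,\rho)$ for the closed ball with center $c$ and radius $\rho$. The standard basis of $\mathbb R^3$ is $\mathbf e_0,\mathbf e_1,\mathbf e_2$. A family of points is *$\sigma$-separated* if its pairwise distances are at least $\sigma$. Bit $0$ of an integer is its least significant bit.

**Property 1** (Bitonic sorting [11]). Place keys at the positions $0,\dots,2^K-1$. For $k=1,\dots,K$, and within each $k$ for $j=k-1,\dots,0$, compare every two positions that differ only in bit $j$. Put the smaller key at the position whose bit $j$ equals its bit $k$. At the end, the keys are in nondecreasing order.

## 3. Problem Formulation

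### 3.1 System Model

There are $N$ spherical agents, and their common diameter is the unit of length. The workspace is $\mathcal B(0,r_W)$, where $r_W=\infty$ is allowed. The center $p_i$ of agent $i$ obeys

$$\ddot p_i=u_i+w_i,\qquad \|u_i\|\le\bar u,\qquad \|w_i\|\le\bar w,\qquad p_i(0)=s_i,\qquad \dot p_i(0)=0. \tag{1}$$

This describes the translation of a fully actuated rigid body after gravity compensation. Attitude is not considered. The disturbances are measurable and may depend on states and inputs. Throughout, $a:=\bar u-\bar w>0$.

**Assumption 1** (Measurements). Agent $i$ knows the time $t$, its own position and velocity in a common inertial frame, and its own goal $g_i$. It measures the state of agent $j$ while $\|p_i-p_j\|<d$.

### 3.2 Objectives

Fix a margin $\varepsilon\in(0,1]$ and put $R=r_W-\frac12-\varepsilon$.

**Definition 1** (Task). A *$(\sigma,D)$-task* is a finite family of pairs $(s_i,g_i)$ of points of $\mathcal B(0,R)$ such that the starts are $\sigma$-separated, the goals are $\sigma$-separated, and $\|g_i-s_i\|\le D$ for all $i$.

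The goal of one agent may overlap the start of another.

**Definition 2** (Protocol). A *protocol* is a deterministic causal control law, the same for all agents, with a well-posed closed loop. It may use the parameters $\bar u,\bar w,d,r_W,\varepsilon,\sigma,D$ and the history of the data in Assumption 1. It is not given $N$, identifiers or the goals of other agents.

**Definition 3** (Arrival time). A protocol *solves* a task if, for every disturbance:

1. $\|p_i(t)-p_j(t)\|>1$ for all $i\ne j$ and $t\ge0$;
2. $\|p_i(t)\|<r_W-\frac12$ for all $i$ and $t\ge0$;
3. $p_i(t)\to g_i$ for all $i$.

The *arrival time* of a run is the least $T$ such that $\|p_i(t)-g_i\|\le\frac1{10}$ for all $i$ and all $t\ge T$.

### 3.3 Problem Statement

**Problem 1.** Design a protocol that solves every $(\sigma,D)$-task and whose worst-case arrival time is comparable to

$$T^\star=2\sqrt{D/a}.$$

This is the least time for one rest-to-rest move of length $D$ with acceleration at most $a$.

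## 4. Proposed Solution

Each agent generates a reference $y_i(t)$, with $y_i(0)=s_i$, and tracks it. Section 4.1 reduces Problem 1 to a geometric question about the references. Section 4.2 answers that question for any clearance, and Section 4.3 sharpens the answer for sparse tasks. We put $\delta=\varepsilon/8$ and assume $d\ge1+\varepsilon$ in this section.

### 4.1 Error Dynamics

A *reading* is the bit that says whether some other agent is at distance less than $1+\varepsilon$.

**Definition 4** (Schedule). A *schedule* is a finite sequence of steps, with lengths $\ell_1,\ell_2,\dots>0$ that are fixed in advance and common to all agents. Before step $k$, agent $i$ may take a reading. It then chooses a vector $\xi_i$ with $\|\xi_i\|\le\ell_k$, using only the parameters, its start, its goal and its own readings. During the step the references move as $y_i+\theta\xi_i$, where a common parameter $\theta$ runs from $0$ to $1$. The *cost* of the schedule is $\sum_k\sqrt{\ell_k}$.

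A schedule is *admissible* if:

1. the references are $(1+2\delta)$-separated throughout;
2. whenever an agent takes a reading, either another reference is at distance exactly $1+2\delta$ from its own (reading $1$), or all others are at distance at least $3$ (reading $0$).

Fix $\alpha\in(0,a)$. Step $k$ is run in time $2\sqrt{\ell_k/\alpha}$, with $\ddot\theta=\alpha/\ell_k$ in the first half and $\ddot\theta=-\alpha/\ell_k$ in the second. After the last step the references stay constant. Thus $y_i$ is $C^1$ and $\|\ddot y_i\|\le\alpha$ almost everywhere. With the error $e_i=p_i-y_i$, the input is

$$u_i=-\bar u\,\frac{\zeta_i}{\max\{\|\zeta_i\|,\gamma(t)\}},\qquad \zeta_i=\dot e_i+\beta e_i,\qquad \gamma(t)=\tfrac12\beta\delta\exp(-\beta t), \tag{2}$$

where $\beta>0$ satisfies $\frac32\beta^2\delta<a-\alpha$.

**Lemma 1.** Under (2), for every disturbance, $\|e_i(t)\|\le\delta/2$ for all $t$, and $e_i,\dot e_i\to0$. Consequently, suppose that an admissible schedule of cost $c$ keeps the references in $\mathcal B(0,R)$ and ends at the goals. Then (2) solves the task, with arrival time at most $2c/\sqrt\alpha$.

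*Proof.* See Appendix A. ∎

### 4.2 Decentralized Control Design

We begin with agents that have room to pass each other. An *$m$-grid* is a translate of $9\{0,\dots,2^m-1\}^3$, and its points are called *sites*. The constants implied in Lemmas 2 and 3 are absolute.

**Lemma 2.** Let $n$ agents occupy distinct sites of a known $m$-grid, where $m\ge1$ and $n$ is unknown. Each of the following is achieved by an admissible schedule of cost $O(2^{m/2})$, with $O(m^3)$ readings per agent, that stays within distance $3$ of the convex hull of the grid.

(a) If each agent holds an integer key in $[0,8^m)$, the agents learn distinct ranks $0,\dots,n-1$ in nondecreasing order of their keys.

(b) If each agent knows a target site and the targets are distinct, every agent reaches its target.

*Proof.* See Appendix B. ∎

A dense packing offers no such room. We create it by magnifying a sparse periodic family of regions while slightly compressing everything else.

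Let $L\ge2$ and $J=\lceil200/\delta\rceil$. The *box* with index $v\in\mathbb Z^3$ is $L(v+[0,1)^3)$, and its *color* is $v$ modulo $J$. The *window* of a box is the $3\times3\times3$ block of boxes centered on it. There are $J^3$ colors, and the windows of the boxes of one color are disjoint.

**Lemma 3.** Fix a color and consider the windows of its boxes. Let the references be $(1+4\delta)$-separated. Each of the following operations is achieved, in all these windows at once, by an admissible schedule of cost $O(\sqrt L)$ with $O(\log^3L)$ readings per agent. No reference moves farther than $175L$ from where it began.

(a) *Ranking.* Suppose that each agent in a window holds an integer key in $[0,L^3]$. Then the agents of each window learn distinct consecutive ranks $0,1,\dots$ in nondecreasing order of their keys. All references end where they began.

(b) *Relocation.* Suppose that each agent in a window knows a target in that window, and that the targets together with the references outside the windows are $(1+4\delta)$-separated. Then these agents end at their targets, and all others end where they began.

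*Proof.* See Appendix C. ∎

Agents in transit need places to wait. Let $M$ be the largest size of a $(1+6\delta)$-separated subset of $[0,L]^3$.

**Lemma 4.** If $\delta L\ge16$, then $M\le4L^3$, and there is a $(1+4\delta)$-separated set $\mathcal S\subset[2,L-2]^3$ with $|\mathcal S|\ge M+\delta L^3/64$.

*Proof.* See Appendix D. ∎

Fix such a set as part of the protocol and number its points from $0$. Its translate into a box gives the *slots* of that box. Now set

$$\kappa=\lceil400/\delta\rceil,\quad H=(2\kappa+1)^3,\quad P=\lceil512H/\delta\rceil,\quad L=D/\kappa,\quad \mu=200L/R,$$

with $\mu=0$ if $R=\infty$. Choose $D_0=D_0(\varepsilon)$ so that $D\ge D_0$ implies

$$\delta L\ge16,\qquad \delta L^3\ge128H(P+H). \tag{3}$$

Agent $i$ computes $s_i'=(1-\mu)s_i$, $g_i'=(1-\mu)g_i$, and the waypoints

$$x_i^h=s_i'+\frac h\kappa(g_i'-s_i'),\qquad h=0,\dots,\kappa.$$

Its *start box* contains $s_i'$ and its *goal box* contains $g_i'$. The difference of their indices lies in $\{-\kappa,\dots,\kappa\}^3$. Encode this difference as a number in $\{0,\dots,H-1\}$, called the agent's *direction*.

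The schedule has five stages. Whenever a color is processed, $Q$ denotes the central box of a window. In a relocation, an agent with no stated target takes its current reference as its target.

1. **Contraction.** In one step, every reference moves from $s_i$ to $s_i'$.
2. **Loading.** Process the colors in turn. Perform a ranking in which the agents in $Q$ use their directions as keys and the others use $H$. Relocate each agent in $Q$ to the slot of $Q$ numbered by its rank. That agent records its *batch*, which is $1+(\text{rank}\bmod P)$.
3. **Transport.** For $k=1,\dots,P$, and within each $k$ for $h=1,\dots,\kappa$, process the colors in turn. Call agent $i$ *assigned to $Q$* if its reference is in $Q$, or if its batch is $k$ and $x_i^h\in Q$. Perform a ranking with key $0$ for assigned agents and key $1$ for the others. Relocate each assigned agent to the slot of $Q$ numbered by its rank.
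4. **Unloading.** Process the colors in turn, relocating each agent in $Q$ to $g_i'$.
5. **Expansion.** In one step, every reference moves from $g_i'$ to $g_i$.

**Theorem 1.** For every $\varepsilon\in(0,1]$ there are constants $C$ and $D_0$, depending only on $\varepsilon$, with the following property. Suppose that:

1. the workspace is obstacle-free and Assumption 1 holds with $d\ge1+\varepsilon$;
2. $\bar w<\bar u$;
3. the agents know a bound $D$ with $D_0\le D\le2R$.

Then the above schedule, tracked by (2) with $\alpha=a/2$, solves every $(1+\varepsilon,D)$-task with arrival time at most $CT^\star$. Each agent takes at most $C\log^3D$ readings and uses no other information about the other agents.

*Proof.* Appendix E shows that every operation is well defined and that the schedule is admissible, stays in $\mathcal B(0,R)$ and ends at the goals. Appendix F bounds its cost and applies Lemma 1. ∎

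**Remark 1** (Top speed). If the vehicles also have a top speed $\bar v$, the same schedule can be run in time $O_\varepsilon(D/\bar v+\sqrt{D/a})$; see Appendix F. This is again the order that one agent needs.

**Remark 2** (Links). Theorem 1 cannot hold for arbitrary link graphs. Let $1+\varepsilon<d<\sqrt2$, and let four agents at the vertices of a regular tetrahedron of edge $1+\varepsilon$ be required to stay in mutual range. Among four coplanar points, the largest distance is at least $\sqrt2$ times the smallest. So the agents can never become coplanar, and they cannot reach the mirror image of their configuration.

Links inside groups that keep their shape can be preserved.

**Corollary 1.** Let $r_W=\infty$, let $\rho\ge0$ be known, put $\Delta=2\rho+1$, and let Assumption 1 hold with $d\ge3\Delta$. Suppose that the team is divided into groups, where member $i$ of group $G$ has $s_i=s_G+o_i$ and $g_i=g_G+o_i$ and knows its offset $o_i$. Assume that:

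1. the offsets have norm at most $\rho$ and are $(1+\varepsilon)$-separated within each group;
2. the points $s_G$ are $(1+\varepsilon)\Delta$-separated, and so are the points $g_G$;
3. $\|g_G-s_G\|\le D$ for a known $D\ge\Delta D_0$.

Then the task is solved with arrival time at most $CT^\star$, and any two members of a group stay within sensing range at all times.

*Proof.* See Appendix G. ∎

### 4.3 Asymptotically Optimal Time for Sparse Tasks

To approach $T^\star$ itself, the agents must cover almost their whole distances in one common step. We round each displacement to one of finitely many vectors, and give each vector its own shifted lattice of departure points. Define

$$A(x_1,x_2,x_3)=(2x_3,x_1,x_2).$$

**Lemma 5.** Let $n\ge1$ be an integer and $\lambda=36n^3$. Let $z,z',v,v'\in\mathbb Z^3$, with $z\ne z'$ and $\|v\|,\|v'\|\le n$. Then, for every $\tau\in\mathbb R$,

$$\big\|(\lambda z+4nAv+\tau v)-(\lambda z'+4nAv'+\tau v')\big\|\ge2.$$

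*Proof.* See Appendix H. ∎

The long step therefore needs no sensing, and Theorem 1 removes the rounding error afterwards.

**Theorem 2.** For $\varepsilon,\eta\in(0,1]$ there are constants $C'=C'(\varepsilon)$ and $D_1=D_1(\varepsilon,\eta)$ with the following property. Suppose that conditions 1 and 2 of Theorem 1 hold, that $\sigma\ge C'\eta^{-6}$, and that the agents know a bound $D$ with $D_1\le D\le2R$. Then a protocol solves every $(\sigma,D)$-task with arrival time at most $(1+\eta)T^\star$.

*Proof.* See Appendix I. ∎

**Remark 3.** The spacing in Theorem 2 depends on neither $D$ nor $N$. The team may therefore have a fixed positive density while the distances grow without bound.

## 5. Lower Bounds

The next result shows that $T^\star$ is the right benchmark and that the main restrictions above are needed. Write $T(D)$ for the worst-case arrival time of a protocol on $(\sigma,D)$-tasks.

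**Theorem 3.** Let $r_W=\infty$ and $\sigma>1$. Statements (i) and (ii) concern any controller, centralized or not, under the admissible disturbance $w_i=-(\bar w/\bar u)u_i$. Statements (iii) and (iv) concern protocols as in Definition 2.

(i) If some agent has $\|g_i-s_i\|=D\ge1$, the arrival time is at least $T^\star-1/\sqrt a$.

(ii) For all large $D$, there is a $(\sigma,D)$-task on which every collision-free run has arrival time at least $(1+\sigma^{-6}/1600)\,T^\star$.

(iii) Let $d\le1$. For all large $D$, every protocol that solves all $(\sigma,D)$-tasks has $T(D)\ge cD^{3/4}/\sqrt{\bar u}$, where $c>0$ depends only on $\sigma$.

(iv) Let $1<d<\infty$. Then $T(D)\ge(D-c')/(4d\sqrt{\bar u})$, with $c'$ independent of $D$, in each of the following cases.

- (a) The protocol must also avoid one possible static ball of diameter $1$. Its center is at distance at least $\sigma$ from all starts and goals, and is detected only within range $d$.
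- (b) A single protocol, which is not given $D$, solves all $(\sigma,D)$-tasks with $T(D)<\infty$ for every $D$.

*Proof.* See Appendix J. ∎

## 6. Conclusions

In an obstacle-free workspace, acceleration-limited agents with a common clock, frame and distance bound can complete any task with fixed positive clearance in time $O(\sqrt D)$, for large $D$. Any sensing range beyond contact suffices, and for sparse tasks the time approaches that of a single agent.

These results concern what is possible in principle. The constants are far too large for direct use, and we make no claim about the cost of computing the slot set. Safety also relies on exact synchronization and on every agent following the protocol. Practical constants, tolerance of faulty agents, and the optimal time for feasible tasks with general link graphs remain open.

## Appendix A. Proof of Lemma 1

The law (2) is bounded by $\bar u$ and is Lipschitz in the state on bounded time intervals. Solutions therefore exist for all time and are unique. Drop the index $i$, and note that $e(0)=\zeta(0)=0$.

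As long as $\|\zeta\|\le\gamma$, the equation $\dot e=-\beta e+\zeta$ gives

$$\|e(t)\|\le\tfrac12\delta\beta t\exp(-\beta t)\le\delta/2,\qquad \|\dot e(t)\|\le\beta\|e(t)\|+\gamma(t)\le\beta\delta. \tag{4}$$

Suppose that $t_1$ is the first time with $\|\zeta\|=\gamma$. We have $\dot\zeta=u+w-\ddot y+\beta\dot e$ and $|\dot\gamma|\le\beta^2\delta/2$. Hence, for almost every $t<t_1$ close to $t_1$,

$$\frac{d}{dt}\big(\|\zeta\|-\gamma\big)\le-\bar u\frac{\|\zeta\|}{\gamma}+\bar w+\alpha+\tfrac32\beta^2\delta<0.$$

This contradicts the choice of $t_1$. So (4) holds for all $t$, and $e,\dot e\to0$.

True distances thus differ from reference distances by at most $\delta$. A reference distance of $1+2\delta$ gives a true distance below $1+\varepsilon$. A reference distance of at least $3$ gives one above $2\ge1+\varepsilon$. By induction on the steps, the true readings are those of Definition 4.

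It follows that true distances are at least $1+\delta$ and that $\|p_i\|\le R+\delta/2<r_W-\frac12$. The schedule ends at time $2c/\sqrt\alpha$. From then on $\|p_i-g_i\|\le\delta/2<\frac1{10}$, and $p_i\to g_i$. ∎

## Appendix B. Proof of Lemma 2

Put $K=3m$. Label the sites by $0,\dots,2^K-1$, so that bit $3q+r$ of the label is bit $q$ of grid coordinate $r\in\{0,1,2\}$. Two sites whose labels differ only in bit $j$ are *partners*. The *upper* one has bit $j$ equal to $1$. It is obtained from the *lower* one by translating a distance $h_j=9\cdot2^{\lfloor j/3\rfloor}$ along $\mathbf e=\mathbf e_{j\bmod3}$. Let $\mathbf e'=\mathbf e_{(j+1)\bmod3}$.

*Exchange on bit $j$.* Suppose that some agents wish to move to their partner sites, and that all resulting sites are distinct. Use three steps.

1. Agents moving up shift by $3\mathbf e'$, and agents moving down shift by $-3\mathbf e'$.
2. They translate by $h_j\mathbf e$ and $-h_j\mathbf e$, respectively.
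3. They undo the shifts.

In the first step each agent is within $3$ of its old site, and in the third it is within $3$ of its new site. So distances in these steps are at least $3$. In the second step, agents of the same kind (up, down or resting) keep their distances. Agents of different kinds have $\mathbf e'$-coordinates that differ by $\pm3$ modulo $9$. So distances are again at least $3$.

*Comparison on bit $j$.* Every agent on an upper site shifts by $3\mathbf e'$ and then translates by $-h_j\mathbf e$. As above, distances remain at least $3$. The agents of each pair of partner sites now sit at the ends of the segment $[x,x+3\mathbf e']$, where $x$ is the lower site. Different segments are at least $6$ apart.

Each agent forms a word consisting of the digit $1$ followed by its $K$-bit key. The upper agents transmit first, and then the lower agents. For each digit, the sender advances by $2-2\delta$ along the segment if the digit is $1$, and stays still otherwise. The receiver takes a reading, and the sender returns.

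At the reading, the sender is at distance $1+2\delta$ if it exists and its digit is $1$. Otherwise all agents are at distance at least $3$ from the receiver. The readings are therefore admissible, and each agent learns whether its partner site was occupied and by which key.

The upper agents retrace their two steps. Each pair then applies the comparator of Property 1 by an exchange on bit $j$. Empty sites have key $+\infty$, and equal keys are not swapped. Partners reach the same decision, so the resulting sites are distinct. The whole comparison costs $O(2^{j/6}+K)$ and uses $K+1$ readings per agent.

*Part (a).* Run the network of Property 1. The agents end on the sites $0,\dots,n-1$ in order of their keys, and each takes its site label as its rank. There are $O(K^3)$ readings per agent, and the cost is

$$\sum_{k=1}^K\sum_{j<k}O(2^{j/6}+K)=O(2^{K/6}+K^3)=O(2^{m/2}). \tag{5}$$

*Part (b).* Apply (a) with the target labels as keys. The agent on site $i$ then has target $z_i$, where $z_0<\dots<z_{n-1}$. For $j=K-1,\dots,0$, perform an exchange in which every agent sets bit $j$ of its label to that of its target.

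After the exchange on bit $j$, the label of agent $i$ agrees with $z_i$ in the bits $\ge j$ and with $i$ in the bits $<j$. If agents $i<i'$ received the same label, we would have $i'-i\ge2^j>z_{i'}-z_i$. This is impossible, since $z_{i'}-z_i\ge i'-i$. So every exchange is valid, and the exchanges add $O(2^{m/2})$ to the cost. ∎

## Appendix C. Proof of Lemma 3

*Magnification.* Translate the coordinates so that the window centers are the points of $JL\mathbb Z^3$. Put $b=\delta JL/2$, so that $100L\le b\le101L$. On $[-JL/2,JL/2)$ define

$$f(x)=\begin{cases}(1-\delta)x-b,&x<-3L/2,\\ 20x,&-3L/2\le x<3L/2,\\ (1-\delta)x+b,&x\ge3L/2,\end{cases}$$

and extend it by $f(x+JL)=f(x)+JL$. The function $f(x)-(1-\delta)x$ is nondecreasing on $\mathbb R$. Indeed, it jumps upward at $\pm3L/2$ because $b\ge30L$, and it is continuous at $JL/2$. Also $|f(x)-x|\le101L$.

Let $F$ apply $f$ to each coordinate, and move every reference from $y$ to $F(y)$ in one step. Each displacement is at most $101\sqrt3L\le175L$. For each $\theta\in[0,1]$, the map $(1-\theta)\,\mathrm{id}+\theta F$ multiplies every coordinate difference by at least $1-\delta$. So distances remain at least $(1-\delta)(1+4\delta)\ge1+2\delta$.

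After this step, the agents of a window are $20$-separated and lie in the cube of half-side $30L$ about its center. An agent outside the windows has a coordinate at distance at least $100L$ from $JL\mathbb Z$. Such agents now rest.

*Snapping.* Let $m$ be least with $9(2^m-1)\ge60L$, and center an $m$-grid on each window. Then $2^m=O(L)$ and $8^m>L^3$. Every point within $3$ of the hull of the grid lies in the cube of half-side $64L$ about the center. These cubes are at distance at least $36L$ from each other and from the resting agents.

In one step, move each agent of a window to a nearest site, breaking ties by a fixed rule. Each moves at most $9\sqrt3/2<8$. So distances within the window remain above $4$, and the sites are distinct. Lemma 2 now applies in all windows at once, without interference.

*Part (a).* Apply Lemma 2(a). Every agent then reverses all its displacements, in reverse order. The reversed motion passes through the same configurations and takes no readings.

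*Part (b).* The target configuration is also $(1+4\delta)$-separated. So magnifying and snapping it would be admissible and would give distinct sites. Each agent of a window computes from its own target the site that it would get, and reaches that site by Lemma 2(b). The resting agents are already where the magnification of the target configuration would put them. Now run the snapping and the magnification of the target configuration backwards.

Both operations cost $O(\sqrt L)$ and use $O(\log^3L)$ readings per agent. An agent of a window stays in its cube of half-side $64L$, and any other agent stays on the segment $[y,F(y)]$. This gives the bound $175L$. ∎

## Appendix D. Proof of Lemma 4

Balls of diameter $1$ centered at the $M$ points are disjoint and lie in a cube of side $L+1$. Since $L\ge128$, this gives $M\le6(L+1)^3/\pi\le4L^3$.

Scale a largest set by $(1+4\delta)/(1+6\delta)\le1-\delta$, and translate it by $(2,2,2)$. The result is $(1+4\delta)$-separated and lies in $[2,(1-\delta)L+2]^3\subset[2,L-2]^3$. The slab

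$$[(1-\delta)L+4,\,L-2]\times[2,L-2]^2$$

is at distance at least $2$ from it, and has sides at least $\delta L/2$, $L/2$ and $L/2$. A cubic lattice of pitch $2$ in this slab adds at least $(\delta L/4)(L/4)^2$ points. ∎

## Appendix E. Feasibility Analysis

All positions in this appendix are references.

**Contraction and expansion.** Since $D\le2R$, we have $\mu\le400/\kappa\le\delta$. Throughout stages 1 and 5, distances are therefore at least $(1-\delta)(1+8\delta)\ge1+6\delta$. These steps have length at most $200L$ and stay in $\mathcal B(0,R)$. In particular, every box is the start box of at most $M$ agents and the goal box of at most $M$ agents.

**Loading.** No agent changes its box in this stage. The agents in $Q$ have smaller keys than the others, so their ranks are below $M$ and the required slots exist. Slots are at distance at least $2$ from every point outside their box. So each target configuration is $(1+4\delta)$-separated. The keys are at most $H\le L^3$ by (3). Hence Lemma 3 applies.

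**Batches.** Call the agents with a given start box and a given goal box a *class*. The members of a class receive consecutive ranks during loading. A class of size $n$ therefore has at most $n/P+1$ members in each batch. A box is the start box of at most $H$ classes and the goal box of at most $H$ classes. So each batch has at most

$$q=M/P+H$$

agents with a given start box, and at most $q$ agents with a given goal box.

**Transport.** We show by induction that, between the operations of round $(k,h)$, the agents occupy distinct slots and:

- agents of batches above $k$ are in their start boxes;
- agents of batches below $k$ are in their goal boxes;
- an agent of batch $k$ is in the box of $x_i^h$ if that box has been processed in this round, and otherwise in the box of $x_i^{h-1}$.

This holds at the beginning of round $(1,1)$. The statement at the end of one round is the statement at the beginning of the next.

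Consider the processing of $Q$. Consecutive waypoints are at most $L$ apart, so every agent assigned to $Q$ lies in its window. An assigned agent of batch $k$ has a waypoint in $Q$. Its start box is therefore one of the $H$ boxes whose indices differ from that of $Q$ by at most $\kappa$ in each coordinate. The number of assigned agents is thus at most

$$(P-k)q+(k-1)q+Hq\le(P+H)q=M+\frac{HM}{P}+H(P+H).$$

Each of the last two terms is at most $\delta L^3/128$, by Lemma 4, the choice of $P$ and (3). So the total is at most $|\mathcal S|$.

The assigned agents have the lowest ranks and include all current occupants of $Q$. They therefore receive distinct slots of $Q$, while all other agents keep their slots. The target configuration is $(1+4\delta)$-separated, Lemma 3 applies, and the induction continues.

**Unloading.** Every agent is now in its goal box. In each target configuration of this stage, any two agents are both at slots, or both at contracted goals, or in different boxes with one of them at a slot. In every case their distance is at least $1+4\delta$, so Lemma 3 applies.

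**Workspace.** If $R<\infty$, all waypoints lie in $\mathcal B(0,R-200L)$ by convexity. Between operations, each agent shares a box with one of its waypoints, so it is within $2L$ of that waypoint. During an operation it moves at most a further $175L$. It therefore stays in $\mathcal B(0,R)$.

Every choice above uses only the agent's own start, goal and readings, and the step lengths depend only on the parameters. The five stages thus form an admissible schedule that ends at the goals. ∎

## Appendix F. Convergence Analysis

The schedule consists of two steps of length $200L$ and at most $2(P\kappa+2)J^3$ operations of Lemma 3. This number depends only on $\varepsilon$, and $L\le D$. Hence

$$\text{cost}\le C_1\sqrt D,\qquad C_1=C_1(\varepsilon), \tag{6}$$

and each agent takes $O_\varepsilon(\log^3D)$ readings. By Lemma 1 with $\alpha=a/2$, the task is solved with arrival time at most $\sqrt2\,C_1T^\star$. This proves Theorem 1. ∎

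For Remark 1, replace $2^{j/6}$ by $2^{j/3}$ in (5). The same count then gives $\sum_k\ell_k=O_\varepsilon(D)$. Run each step with its reference speed capped at $\bar v/2$, which takes time at most $2\ell_k/\bar v+2\sqrt{\ell_k/\alpha}$. Decrease $\beta$ so that $\beta\delta\le\bar v/2$. By (4), true speeds are at most $\bar v$.

## Appendix G. Proof of Corollary 1

Take the schedule of Theorem 1 for the pairs $(s_G/\Delta,g_G/\Delta)$ and the bound $D/\Delta$, and scale it by $\Delta$. This gives $(1+2\delta)\Delta$-separated group references $y_G$, at cost at most $C_1\sqrt D$.

Member $i$ tracks $y_G+o_i$ by (2), with error at most $\delta/2$. These individual references are $(1+2\delta)$-separated, so there are no collisions. Each member stays at distance less than $\Delta/2$ from $y_G$, so all links within the group are kept.

It remains to give every member its group's readings. At a reading, the nearest other group reference is at distance $(1+2\delta)\Delta\le\frac54\Delta$, or all are at distance at least $3\Delta$. The first case holds exactly when some agent lies at a distance between $\Delta/2$ and $2\Delta$ from $y_G$. This shell is within $\frac52\Delta<d$ of every member. So all members obtain the correct reading and compute the same $y_G$. The time bound and convergence follow as in Lemma 1. ∎

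## Appendix H. Proof of Lemma 5

Let $x$ be the difference of the two points, and let $\omega=v-v'$. If $\omega=0$, then $\|x\|\ge\lambda$. Otherwise,

$$x\times\omega=4n\big(9n^2(z-z')\times\omega+A\omega\times\omega\big).$$

Since $A^3=2I$, the matrix $A$ has no rational eigenvalue. So $A\omega\times\omega$ is a nonzero integer vector. Its norm is at most $2\|\omega\|^2\le8n^2$, so it does not belong to $9n^2\mathbb Z^3$. The vector in parentheses is therefore a nonzero integer vector. Hence $\|x\|\ge4n/\|\omega\|\ge2$. ∎

## Appendix I. Proof of Theorem 2

With $C_1$ from (6), put

$$n=\big\lceil\big(12(1+C_1)/\eta\big)^2\big\rceil,\qquad\lambda=36n^3,\qquad D_1=n\max\{\lambda,D_0\}.$$

Choose $C'(\varepsilon)$ so that $C'\eta^{-6}\ge8\lambda$ for all $\eta\in(0,1]$. Let $\nu=4D/(nR)\le\frac12$, with $\nu=0$ if $R=\infty$. In this appendix, $s_i'=(1-\nu)s_i$ and $g_i'=(1-\nu)g_i$.

Agent $i$ rounds each coordinate of $n(g_i'-s_i')/D$ toward zero and obtains $v_i\in\mathbb Z^3$. Then

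$$\|v_i\|\le n,\qquad \big\|\tfrac Dn v_i-(g_i'-s_i')\big\|\le\sqrt3\,D/n.$$

It also picks a point $\lambda z_i$ of $\lambda\mathbb Z^3$ nearest to $s_i'$. The points $s_i'$ are $4\lambda$-separated, so the $z_i$ are distinct. The schedule begins with three steps.

1. Move to $s_i'$. The length is at most $4D/n$, and distances stay at least $4\lambda$.
2. Move to $\lambda z_i+4nAv_i$. The length is at most $\frac{\sqrt3}2\lambda+8n^2\le\lambda\le D/n$, and distances stay at least $2\lambda$.
3. Translate by $(D/n)v_i$. The length is at most $D$, and distances stay at least $2$ by Lemma 5.

During steps 2 and 3, the reference is within $3D/n$ of the segment $[s_i',g_i']$, which lies in $\mathcal B(0,R-4D/n)$. So all three steps stay in $\mathcal B(0,R)$. The reference ends within $3D/n$ of $g_i'$, and hence within $7D/n$ of $g_i$.

The current references and the goals now form a $(1+\varepsilon,7D/n)$-task, with $D_0\le7D/n\le2R$. Finish with the schedule of Theorem 1. The total cost is at most

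$$\sqrt D+(3+\sqrt7\,C_1)\sqrt{D/n}\le(1+\eta/4)\sqrt D.$$

Lemma 1 with $\alpha=a/(1+\eta/4)^2$ gives arrival time at most $(1+\eta/4)^2T^\star\le(1+\eta)T^\star$. ∎

## Appendix J. Proof of Theorem 3

Suppose that $\|\ddot p\|\le b$ and that $\|p(t)-g\|\le\frac1{10}$ for all $t\ge T$. From any such time $t$, the point advances at least $\|\dot p(t)\|^2/(2b)$ in the direction of $\dot p(t)$. This advance is at most $\frac15$, so

$$\|\dot p(t)\|\le\sqrt b\qquad(t\ge T). \tag{7}$$

**Proof of (i).** The stated disturbance gives $\|\ddot p_i\|\le a$. Let $T<\infty$ be the arrival time and $T'=T+1/\sqrt a$. For every agent and every $t\le T$, we have $\|p_i(t)-s_i\|\le at^2/2$. By (7), also

$$\|p_i(t)-g_i\|\le\tfrac1{10}+\sqrt a\,(T-t)+\tfrac a2(T-t)^2\le\tfrac a2(T'-t)^2.$$

Some agent has displacement at least $1$, so $aT^2/2\ge\frac9{10}$, and thus $T'/2\le T$. Therefore, for all $i$,

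$$\|p_i(T'/2)-s_i\|\le aT'^2/8,\qquad\|p_i(T'/2)-g_i\|\le aT'^2/8. \tag{8}$$

Adding these for the agent with displacement $D$ gives $D\le aT'^2/4$, that is, $T'\ge T^\star$.

**Proof of (ii).** Let $\eta=\sigma^{-6}/400$. Take as starts the points of $\sigma\mathbb Z^3$ with $(1-\eta)D/2\le\|s_i\|\le D/2$, and let $g_i=-s_i$. The shell has volume at least $\pi\eta D^3/6$, so $N\ge\eta D^3/(2\sigma^3)$ for large $D$.

Suppose that $T\le(1+\eta/4)T^\star$. For large $D$, this gives $aT'^2/8\le(1+\eta)D/2$. By (8) and the parallelogram law,

$$\|p_i(T'/2)\|^2\le\tfrac14(1+\eta)^2D^2-\|s_i\|^2\le\eta D^2.$$

The agents are disjoint at this time, so $N\le(2\sqrt\eta D+1)^3\le9\eta^{3/2}D^3$ for large $D$. The two bounds on $N$ give $\eta\ge\sigma^{-6}/324$, a contradiction.

**Proof of (iii).** Take $w=0$. Let $\Gamma=\max\{\sigma,2\}\,\mathbb Z^3\cap\mathcal B(0,D/2)$, so that $|\Gamma|\ge c_1(\sigma)D^3$ for large $D$. For $(s,g)\in\Gamma^2$, let $p_{s,g}$ be the trajectory of a lone agent with start $s$ and goal $g$.

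Since $d\le1$, no agent senses another in a collision-free run. So two agents with $s\ne s'$ and $g\ne g'$ follow $p_{s,g}$ and $p_{s',g'}$, and these trajectories are always more than $1$ apart.

Assume $T=T(D)<\infty$ and put $\Lambda=\bar uT^2$. An agent with displacement $D$ arrives by time $T$, so $\Lambda\ge D$. Up to time $T$, all the trajectories lie in $\mathcal B(0,\Lambda)$ and have speed at most $\bar uT$. Divide $[0,T]$ into $K=\lceil2\Lambda\rceil$ equal intervals, with endpoints $t_0,\dots,t_K$. Divide space into cubic cells of side $\frac12$. Between consecutive endpoints, a trajectory passes from a cell to one of the $27$ cells equal or adjacent to it.

Any two pairs $(s,g)$ that occupy the same cell at time $t_k$ share a start or a goal. It follows that all occupants of the cell share a start, or all share a goal. Indeed, if $(s,g)$ and $(s,g')$ are occupants with $g\ne g'$, then a pair with a different start cannot match both.

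At each $t_k$, label each occupied cell by a start or a goal that is common to its occupants. We can use start labels at $t_0$ and goal labels at $t_K$. For every pair $(s,g)$ there is then an index $k$ such that its cell at $t_k$ has the start label $s$ and its cell at $t_{k+1}$ has the goal label $g$. The index and the two cells determine the pair. Hence

$$|\Gamma|^2\le27K\cdot O(\Lambda^3)=O(\Lambda^4).$$

So $\bar uT^2\ge c^2D^{3/2}$ for some $c=c(\sigma)>0$.

**Proof of (iv).** Take $w=0$. Let $T_0=0$ in case (a) and $T_0=T(1)$ in case (b), and put $x_0=\bar uT_0^2+\sigma$. Let $p$ be the trajectory of a lone agent with $\|g-s\|=D$, and let $x$ be the coordinate along $g-s$, with $x(s)=0$. Write $x(t)=x(p(t))$.

Call $t_1$ a *record time* if $x(t_1)=\max_{t\le t_1}x(t)$ and $x_0\le x(t_1)\le D-x_0-2d$. Every record time exceeds $T_0$, since $x(t)\le\bar ut^2/2$. We claim that $\dot x(t_1)\le4d\sqrt{\bar u}$ at every record time.

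Suppose not. Put $\tau=2d/\dot x(t_1)<1/(2\sqrt{\bar u})$ and $q=p(t_1)+\tau\dot p(t_1)$. Then $x(q)=x(t_1)+2d$, so $q$ is at distance at least $\sigma$ from $s$ and from $g$. In case (a), place the obstacle at $q$. In case (b), add a second agent whose start and goal are both $q$. Let $p'$ denote the position of the added body.

When alone, the added body stays within $\bar uT_0^2/2$ of $q$ up to time $T_0$, and within $\frac1{10}$ of $q$ afterwards. So in the two separate runs, the $x$-coordinates differ by at least $2d$ on $[0,T_0]$ and by at least $2d-\frac1{10}>d$ on $[T_0,t_1]$. Nothing is sensed up to $t_1$, and the joint run agrees with the separate runs until then.

Whatever inputs follow, the input bound and (7) give

$$\|p(t_1+\tau)-q\|\le\tfrac12\bar u\tau^2\le\tfrac18,\qquad \|p'(t_1+\tau)-q\|\le\tfrac1{10}+\sqrt{\bar u}\,\tau+\tfrac12\bar u\tau^2\le\tfrac34.$$

This is a collision, which proves the claim.

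The running maximum of $x$ is locally Lipschitz. Almost everywhere, its derivative is $0$ where it exceeds $x$, and equals $\dot x$ where it equals $x$. It therefore crosses $[x_0,D-x_0-2d]$ at rate at most $4d\sqrt{\bar u}$, and it must do so before the agent arrives. The bound follows with $c'=2x_0+2d$. ∎
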